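# Sparse Linear Contextual Bandits with Missing Binary Covariates: A Regret Cutoff at the Erasure Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang et al. state a regret bound of order $\zeta_{\min}^{-2}\sqrt{s_0T\log(dT)}$ for sparse linear contextual bandits in which covariate $j$ is observed independently with probability $\zeta_j$. Their benchmark sees the missing entries, which forces linear regret. We study the Bayes oracle instead, which sees the same entries as the learner. We assume a fixed number of i.i.d. arms, binary covariates with unknown law, bounded noise, and known sampling probabilities bounded away from 0 and 1. As $d\to\infty$, the minimax regret per round falls from a constant to zero at $\log_2T=\sum_j\zeta_j$, the capacity of the erasure channel. For two arms and one active covariate, we find the exact limiting profile. For equal sampling probabilities, we find the exact regret exponent on an interval of horizons above capacity. Finally, once $T\ge d\prod_j(1+1/\zeta_j)$, the minimax regret is within constant factors of $\sqrt T\prod_j\big(1-\zeta_j+\sqrt{\zeta_j+\zeta_j^2}\big)$. The lower bounds hold for symmetric, well-conditioned contexts and a known 1-sparse parameter.

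## 1. Introduction

In a sparse linear contextual bandit, a learner repeatedly chooses among $K$ arms, each described by $d$ covariates. The mean reward is linear in the covariates and involves only $s_0$ of them. Under compatibility and symmetry conditions, the regret grows only logarithmically with $d$ [2].

Jang et al. [1] extend this model to covariates that are missing completely at random (MCAR), without imposing a parametric context model. Their Theorem 5.1 asserts that missingness costs a factor $\zeta_{\min}^{-2}$, where $\zeta_{\min}$ is the smallest sampling probability. This cannot hold for the regret they define, because their oracle sees the missing entries (Proposition 2.1). The natural repair is to compete with the Bayes oracle, which knows the model but sees only the observed entries. What should then replace the factor $\zeta_{\min}^{-2}\sqrt{s_0\log(dT)}$, and when does the regret stop being linear?

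We answer both questions for binary covariates, a fixed number of i.i.d. arms, bounded noise, and known sampling probabilities bounded away from 0 and 1. The answers involve

$$
C=\sum_{j=1}^d\zeta_j,\qquad V=\sum_{j=1}^d\zeta_j(1-\zeta_j),\qquad \Lambda=\prod_{j=1}^d\Big(1-\zeta_j+\sqrt{\zeta_j+\zeta_j^2}\Big).
$$

Here $C$ and $V$ are the capacity and dispersion of the channel that erases the covariates. Write $R^*(T)$ for the minimax regret and $\Phi$ for the standard normal distribution function.

1. If $\log_2T=C+\tau\sqrt V$ and $d\to\infty$, then $R^*(T)/T$ has order $1-\Phi(\tau)$. For $K=2$ and $s_0=1$, it converges to $\frac12(1-\zeta_{\min})^2(1-\Phi(\tau)^2)$ (Theorem 5.1).
2. For equal sampling probabilities, we determine $R^*(T)$ up to factors polynomial in $d$ on an interval of exponential horizons above $2^C$ (Theorem 5.2).
3. For every $T\ge d\prod_j(1+1/\zeta_j)$, the minimax regret has order $\Lambda\sqrt T$ (Theorem 5.3).

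We do not determine the exact exponent between the second and third ranges.

Exponential dependence on $d$ may be expected, since imputation is a nonparametric problem. It is less evident that learning begins as early as $2^C$. If all sampling probabilities equal $\zeta<1/2$, then near the cutoff $T\zeta^{\zeta d}\to0$. Typically, no earlier context has even displayed all the covariates visible in the current one. Yet revealing every past context in full would not change the limit in Theorem 5.1.

### 1.1 Related Work

**Bandits with incomplete contexts:** That a full-context oracle forces linear regret is known in related models [4, 5, 6]. Kim et al. [4] use the Bayes oracle and obtain $\sqrt T$ regret for Gaussian features with noise and missing entries. Dasarathy et al. [6] assume low-rank contexts, and Yan et al. [7] use a pretrained imputation model. Our upper bounds allow every law on $\{\pm1\}^d$ and use no auxiliary data. To our knowledge, matching bounds for this class are new.

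**Learning with missing data:** Sparse parameter estimation under MCAR is studied in [3, 8]. For prediction from incomplete inputs, Ayme et al. [9] obtain minimax rates when the Bayes predictor is linear within each missingness pattern. Basteri et al. [10] also estimate the observable marginals under MCAR, using kernel density models. Kou et al. [11] learn halfspaces from erased training data for use on complete inputs, and find the sample complexity up to constants in the exponent. Population recovery [12] uses our observation model with the $\ell_\infty$ loss on the complete law.

**Techniques:** Our first estimator is Newton's predictive recursion [13], also known as Soft-Bayes [14], run separately for each number of observed entries. Its Kullback–Leibler potential is standard [14, 15]. Our second estimator applies the inverse-probability correction of [3] to all monomials, as in [11]. The lower bounds use Shannon's random codebooks and an Assouad-type hypercube. Channel resolvability [16] and finite-blocklength coding [17] suggest the roles of $C$ and $V$. In resolvability, however, the input law is known, whereas our learner has only channel outputs and rewards.

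## 2. Problem Setup

**Missing covariates:** Let $d,K\ge2$. The contexts $X_{t,i}$, for $t\in[T]$ and $i\in[K]$, are i.i.d. row vectors with unknown law $P$ on $\{\pm1\}^d$. The learner sees $Z_{t,i}=X_{t,i}\odot U_{t,i}$ for every arm. The entries $U_{t,ij}\sim\mathrm{Ber}(\zeta_j)$ are independent of each other and of the contexts. The probabilities $\zeta_j\in(0,1)$ and the horizon are known. We label the covariates so that $\zeta_1=\zeta_{\min}$.

Pulling arm $a_t$ yields

$$\hat r_t=X_{t,a_t}\beta^*+\varepsilon_t,$$

where $\|\beta^*\|_1\le1$ and $\|\beta^*\|_0\le s_0$ for some $1\le s_0\le d$. The noise is i.i.d. with a fixed centered law on $[-1,1]$, independent of contexts and masks.

The *pattern* of a context is its set $O$ of observed coordinates, and $\pi(O)$ is the probability of that pattern. Let $N$ be the size of a random pattern and put $\pi_k=\Pr(N=k)$. Thus $N$ has mean $C$ and variance $V$. We write $P_O$ for the marginal of $P$ on $O$, and $x^S=\prod_{j\in S}x_j$ for any vector $x$.

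**The full-context oracle:** The regret in [1] is $\sum_t(\max_iX_{t,i}\beta^*-X_{t,a_t}\beta^*)$.

**Proposition 2.1.** *Let $K=2$, let $P$ be uniform, and let $\beta^*=e_1$. For every policy, this regret is at least twice a $\mathrm{Bin}(T,(1-\zeta_{\min})^2/4)$ variable.*

*Proof.* Given the past, both arms miss coordinate 1 with probability $(1-\zeta_{\min})^2$. The two hidden signs are then independent of the action. With probability $1/4$, the chosen sign is $-1$ and the other is $+1$. ∎

This instance satisfies the assumptions of [1], so the bound stated there fails for large $T$.

**The Bayes oracle:** Let $\phi(z)=\mathbb E[X\mid Z=z]$ and $\mu(z)=\phi(z)\beta^*$. From now on, regret means

$$
R(T)=\sum_{t=1}^T\mathbb E\Big[\max_i\mu(Z_{t,i})-\mu(Z_{t,a_t})\Big].
$$

It is the expected reward lost relative to the best policy that knows $(P,\beta^*)$.

## 3. Imputation with missing covariates

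### 3.1 From marginals to imputed contexts

Suppose we have a real-valued estimate $\hat P_O$ of each marginal. For $z$ with pattern $O$, set $\hat\phi_j(z)=z_j$ if $j\in O$. If $j\notin O$, set

$$
\hat\phi_j(z)=\frac{a_+-a_-}{a_++a_-},\qquad a_\pm=\max\{0,\hat P_{O\cup\{j\}}(z_O,\pm1)\},\tag{1}
$$

with $0/0=0$.

**Lemma 3.1.** *For fixed estimates, a fresh context $Z$, and $j\notin O$,*

$$
\mathbb E\big[|\hat\phi_j(Z)-\phi_j(Z)|\,\mathbf 1\{Z\text{ has pattern }O\}\big]\le\frac{2\pi(O\cup\{j\})}{\zeta_{\min}}\min\big\{1,\|\hat P_{O\cup\{j\}}-P_{O\cup\{j\}}\|_1\big\}.
$$

*Proof.* Let $p_\pm=P_{O\cup\{j\}}(z_O,\pm1)$. Then

$$
(p_++p_-)(\hat\phi_j-\phi_j)=(p_++p_--a_+-a_-)\hat\phi_j+(a_+-p_+)-(a_--p_-).
$$

The absolute value is at most $2|a_+-p_+|+2|a_--p_-|$. Sum over $z_O$, and use $|\hat\phi_j-\phi_j|\le2$ and $\pi(O)\le\pi(O\cup\{j\})/\zeta_{\min}$. ∎

For the estimates $\hat P_{t,O}$ used in round $t$, define

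$$
\epsilon_{t,k}=\sum_{|O|=k}\pi(O)\,\mathbb E\min\{1,\|\hat P_{t,O}-P_O\|_1\},\qquad \epsilon_t=\sum_{k=0}^d\epsilon_{t,k}.
$$

Both estimators below use only the past contexts of arm 1, whether or not it was pulled. They are therefore unaffected by arm selection.

### 3.2 Recursive estimation

For each $k$, maintain a law $Q^k$ on $\{\pm1\}^d$, initially uniform. Put

$$h_k=\sqrt{d2^k/(\pi_kT)},\qquad \theta_k=2^{-k}h_k.$$

After seeing a context $z$ whose pattern $O$ has size $k$, update

$$
Q^k\leftarrow\frac{Q^k+\theta_k\,Q^k(\,\cdot\mid x_O=z_O)}{1+\theta_k}.\tag{2}
$$

The estimate $\hat P_O$ is the $O$-marginal of $Q^{|O|}$.

**Lemma 3.2.** *For every $P$ and $k$,*

$$
\frac1T\sum_{t=1}^T\epsilon_{t,k}\le\pi_k\min\Big\{1,\;3\Big(\frac{d2^k}{\pi_kT}\Big)^{1/4}\Big\}.
$$

*Proof.* Drop the index $k$ from $Q,h,\theta$. We may assume $h\le1$. Fix a pattern $O$ of size $k$, and write $p=P_O$ and $q=Q_O$.

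Observing $z\in\{\pm1\}^O$ decreases $\mathrm{KL}(P\|Q)$ by exactly $p_z\ln(1+\theta/q_z)-\ln(1+\theta)$. Put $u_z=q_z+\theta$, so that $\sum_zu_z=1+h$. Since $x/(1+x)\le\ln(1+x)\le x$, the expected decrease is at least

$$
\begin{aligned}
\theta\Big(\sum_z\frac{p_z^2}{u_z}-1\Big)&=\theta\Big(\sum_z\frac{(p_z-u_z)^2}{u_z}-h\Big)\\
&\ge\theta\Big(\tfrac12\|p-u\|_1^2-h\Big)\ge\theta\Big(\tfrac14\|p-q\|_1^2-\tfrac32h\Big).
\end{aligned}
$$

The first inequality is Cauchy–Schwarz. The second uses $\|p-q\|_1^2\le2\|p-u\|_1^2+2h^2$.

The divergence starts at no more than $d\ln2$ and stays nonnegative. Summing over patterns and rounds gives

$$
\frac1T\sum_t\sum_{|O|=k}\frac{\pi(O)}{\pi_k}\,\mathbb E\|\hat P_{t,O}-P_O\|_1^2\le\frac{4d\ln2}{\theta\pi_kT}+6h\le9h.
$$

Jensen's inequality completes the proof. ∎

### 3.3 Estimation with adjusted moments

From $n$ incomplete contexts $Z_1,\dots,Z_n$, form

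$$
\hat\Gamma_S=\frac1n\sum_{l=1}^n\frac{Z_l^S}{\zeta^S},\qquad \hat P_O(x)=2^{-|O|}\sum_{S\subseteq O}\hat\Gamma_Sx^S.\tag{3}
$$

**Lemma 3.3.** *For every $P$, $\ \sum_O\pi(O)\,\mathbb E\|\hat P_O-P_O\|_1\le\Lambda/\sqrt n$.*

*Proof.* The estimate $\hat\Gamma_S$ is unbiased for $\mathbb EX^S$ and has variance at most $1/(n\zeta^S)$. By Cauchy–Schwarz and Parseval,

$$
\mathbb E\|\hat P_O-P_O\|_1\le\Big(\sum_{S\subseteq O}\frac1{n\zeta^S}\Big)^{1/2}=\frac1{\sqrt n}\prod_{j\in O}\sqrt{1+1/\zeta_j}.
$$

The average of the last product over $O\sim\pi$ is $\Lambda$. ∎

## 4. Algorithm

A vector $b\in\mathbb R^d$ defines an expert that recommends $\arg\max_i\hat\phi(Z_{t,i})b$, with ties broken by index. We combine experts using EXP4 [18], through the following guarantee [19, Theorem 18.1]. For any fixed sequence of $n$ reward vectors in $[0,1]^K$ and recommendations of $M$ experts, its expected total reward is at least that of the best expert minus $\sqrt{2nK\ln M}$.

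> **Algorithm 1: EXP4 with imputed contexts.**
> *Input:* a marginal estimator and a finite set of experts. In each round:
> 1. Observe $Z_{t,1},\dots,Z_{t,K}$ and impute them by (1).
> 2. Give the experts' recommendations to EXP4, pull its arm, and report the reward to it.
> 3. Give $Z_{t,1}$ to the marginal estimator.

The algorithm takes time exponential in $d$ or worse. Its purpose is to show that the lower bounds are sharp.

**Lemma 4.1.** *Run Algorithm 1 for $n$ rounds with $M$ experts, one of which is given by a vector $b$ with $\|b-\beta^*\|_1\le1/n$. The regret over these rounds is at most*

$$4\sqrt{2nK\ln M}+K+\frac{2K}{\zeta_{\min}}\sum_t\epsilon_t.$$

*Proof.* Given all contexts, masks and noise, the recommendations and rewards are fixed, and the rewards lie in $[-2,2]$. The first term therefore bounds the loss relative to expert $b$. In one round, that expert loses at most $\sum_i|\hat\phi(Z_{t,i})b-\mu(Z_{t,i})|$ relative to the oracle. By Lemma 3.1 and $\|\beta^*\|_1\le1$, each summand has mean at most $1/n+2\epsilon_t/\zeta_{\min}$. ∎

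## 5. Regret analysis under missing data

We impose two conditions on the context law.

**A1 (Symmetry):** $P(x)=P(-x)$ for all $x$.

**A2 (Conditioning):** $\Sigma=\mathbb E[X^\top X]\succeq\frac12I$.

These give the relaxed symmetry condition of [1] with $\nu=1$, and its compatibility condition with $\phi_0^2=1/2$. Its balanced covariance condition is vacuous for $K=2$.

Let $R^*(T)$ be the infimum over policies of the largest $R(T)$ over instances of Section 2 satisfying A1 and A2. The upper bounds below use neither condition. The lower bounds hold even if the learner is told that $\beta^*=e_1$. If a dimension-free bound on $\|X\|_2$ is wanted in those instances, one can multiply the inactive coordinates by $d^{-1/2}$. This preserves the regret and the compatibility bound.

Throughout, $c_1,c_2>0$ depend only on $K$ and $\zeta_{\min}$.

**Theorem 5.1 (Cutoff at capacity).** *Let $d\to\infty$ with $K$ and $\zeta_{\min}$ fixed and $\max_j\zeta_j$ bounded away from 1. Suppose $T\ge d^2$ and $(\log_2T-C)/\sqrt V\to\tau\in[-\infty,\infty]$. For any $s_0$,*

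$$
c_1(1-\Phi(\tau))\le\liminf\frac{R^*(T)}T\le\limsup\frac{R^*(T)}T\le c_2(1-\Phi(\tau)).
$$

*If $K=2$ and $s_0=1$, then*

$$
\frac{R^*(T)}T\longrightarrow\frac{(1-\zeta_{\min})^2}2\big(1-\Phi(\tau)^2\big).
$$

*Both statements remain true if all contexts are revealed in full at the end of each round.*

At $\tau=-\infty$, the limit equals the rate in Proposition 2.1. Thus the obstruction to the bound of [1] survives the change of benchmark, with the same constant, until the horizon reaches capacity.

**Theorem 5.2 (Exponent above capacity).** *Fix $K$, let all $\zeta_j$ equal a fixed $\zeta\in(0,1)$, and fix $\rho$ with*

$$\zeta<\rho\le\frac{2^{1/3}\zeta}{1-\zeta+2^{1/3}\zeta}.$$

*Let $D(\rho)=\rho\log_2\frac\rho\zeta+(1-\rho)\log_2\frac{1-\rho}{1-\zeta}$ and $T=\lceil2^{d(\rho+D(\rho))}\rceil$. For any $s_0$, as $d\to\infty$,*

$$\log_2R^*(T)=\rho d+O(\log d).$$

Up to polynomial factors, the minimax regret in this range solves $R=T\Pr(N\ge\log_2R)$. It is the number $R$ for which $R$ rounds display a context with at least $\log_2R$ observed entries.

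**Theorem 5.3 (The coefficient of $\sqrt T$).** *For all $d\ge2$, $s_0$ and $T$, we have $R^*(T)\le c_2\Lambda\sqrt T$. If $T\ge d\prod_j(1+1/\zeta_j)$, then also $R^*(T)\ge c_1\Lambda\sqrt T$.*

So $\Lambda$ is the best possible coefficient in a $\sqrt T$ bound, up to constants, and sparsity does not reduce it. Each factor of $\Lambda$ increases from $1$ to $\sqrt2$ as $\zeta_j$ goes from 0 to 1. With $\zeta_{\min}$ fixed, observing the other covariates more often therefore raises the coefficient, because the oracle has more dependence to exploit. For $\zeta_j=1/2$, the cutoff is at $2^{d/2}$ and $\Lambda=((1+\sqrt3)/2)^d$.

## 6. Proofs

### 6.1 Upper bounds

For Theorems 5.1 and 5.2, use recursion (2). Take as experts all $b\in[-1,1]^d$ whose coordinates are multiples of $1/(dT)$. Then $\ln M\le d\ln(3dT)$, and Lemma 4.1 applies.

**Theorem 5.1.** Put $k_0=\lfloor\log_2(T/d^3)\rfloor$. Lemma 3.2 and a geometric sum give

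$$
\frac1T\sum_t\sum_{k\le k_0}\epsilon_{t,k}\le3\sum_{k\le k_0}(d2^k/T)^{1/4}\le19d^{-1/2}.\tag{4}
$$

The remaining levels contribute at most $\Pr(N>k_0)$. Since $V$ has order $d$, the central limit theorem gives $\Pr(N>k_0)\to1-\Phi(\tau)$. The other terms in Lemma 4.1 are $o(T)$ because $T\ge d^2$.

For $K=2$ and $s_0=1$, use instead $2d$ experts, one for each coordinate $j$ and sign of $\beta_j^*$. Each acts as follows, and we bound the loss of the correct one.

- If some arm displays coordinate $j$, it chooses an arm displaying the favorable sign, if there is one. Otherwise it avoids a displayed unfavorable sign, if possible. This is optimal.
- If both arms miss $j$ and both have fewer than $k_0$ observed entries, it follows the imputed values. By Lemma 3.1 and (4), these rounds cost $o(T)$.
- Otherwise it chooses arm 1. Given the masks, Jensen's inequality bounds the loss by $\mathbb E(X_{t,2}\beta^*-X_{t,1}\beta^*)_+\le1/2$.

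The last case has probability at most $(1-\zeta_{\min})^2(1-\Pr(N<k_0)^2)$. EXP4 adds $o(T)$, which gives the claimed constant.

**Theorem 5.2.** Put $\lambda=\log_2\frac{\rho(1-\zeta)}{\zeta(1-\rho)}\in(0,1/3]$. Direct calculation gives

$$
\mathbb E\,2^{\lambda(N-\rho d)}=2^{-dD(\rho)}.\tag{5}
$$

Hence $T\pi_k\le2\cdot2^{\rho d-\lambda(k-\rho d)}$. Let $\alpha=\lambda/(1+\lambda)\le1/4$. Since $\min\{1,x^{1/4}\}\le x^\alpha$, Lemma 3.2 yields

$$
\sum_t\epsilon_{t,k}\le3d^\alpha(T\pi_k)^{1-\alpha}2^{\alpha k}\le6d^{1/4}2^{\rho d}
$$

for each of the $d+1$ levels. Equation (5) also implies $D(\rho)\le\lambda\rho$, so $\sqrt T\le2\cdot2^{\rho d}$. Lemma 4.1 now gives $R(T)\le d^{O(1)}2^{\rho d}$.

**Theorem 5.3.** On each block $2^i<t\le\min\{2^{i+1},T\}$, restart EXP4 and use estimator (3) computed from the first $2^i$ rounds. Within a block, $\hat\phi$ is fixed. An expert $b\in\mathbb R^d$ is then determined by the signs of at most $9^d$ linear forms $(\hat\phi(z)-\hat\phi(z'))b$.

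Any $L$ linear forms on $\mathbb R^d$ have at most $\sum_{l\le d}2^l\binom Ll\le(2L+1)^d$ sign patterns. We can therefore include all distinct experts, with $\ln M=O(d^2)$. By Lemmas 3.3 and 4.1, block $i$ costs $O((d+\Lambda)2^{i/2})$. Each factor of $\Lambda$ exceeds a constant greater than 1 that depends only on $\zeta_{\min}$, so $d=O(\Lambda)$. Summing over blocks, and adding at most 2 for the first round, proves the bound. ∎

### 6.2 A reduction for lower bounds

Take $\beta^*=e_1$, write $X=(Y,X')$, and let $W$ be the masked version of $X'$. Consider a random symmetric law $P_{c,\sigma}$ whose $X'$-marginal depends only on $c$.

Given $(c,\sigma)$, draw $n=KT$ independent samples $\mathcal D$ of $(Y,W)$, and two further independent copies $W_1,W_2$ of $W$. Define

$$
f(w)=\mathbb E_{c,\sigma}[Y\mid W=w],\qquad \bar f(w)=\mathbb E[f(w)\mid c,\mathcal D],
$$

$$
\Delta=f(W_1)-f(W_2),\qquad \bar\Delta=\bar f(W_1)-\bar f(W_2).
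$$

Given $c$, the pair $(W_1,W_2)$ is independent of $(\sigma,\mathcal D)$. Thus $\bar\Delta=\mathbb E[\Delta\mid c,\mathcal D,W_1,W_2]$.

**Lemma 6.1.** *With $\kappa=(1-\zeta_{\min})^2(\zeta_{\min}/2)^{K-2}$,*

$$
\frac{R^*(T)}T\ge\frac\kappa2\big(\mathbb E|\Delta|-\mathbb E|\bar\Delta|\big)-2\Pr(P_{c,\sigma}\text{ violates A2}).
$$

*Proof.* Fix a round. Consider the event that arms 1 and 2 miss $Y$ and all other arms display $Y=-1$. It has probability $\kappa$ given $(c,\sigma)$ and the past.

Conditionally on this event, the learner's observations can be simulated from $(\mathcal D,W_1,W_2)$. Past contexts and rewards come from masking $Y$ and adding noise. By symmetry, the current contexts of arms $3,\dots,K$ come from multiplying unused samples $(Y,W)$ by $-Y$.

Arms $3,\dots,K$ have the least possible mean, so replacing them by arm 1 cannot increase regret. The regret is then $\frac12(|\Delta|-\eta\Delta)$, where $\eta=\pm1$ records the choice between arms 1 and 2. The simulation shows that $\mathbb E[\eta\Delta]\le\mathbb E|\bar\Delta|$.

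Summing over rounds bounds the regret averaged over $(c,\sigma)$. Laws violating A2 have regret at most $2T$, which accounts for the last term. ∎

In both constructions, $\sigma$ consists of independent fair signs, independent of $c$. Write $\bar\sigma_l=\mathbb E[\sigma_l\mid c,\mathcal D]$. With information measured in nats, Pinsker's inequality gives

$$
\mathbb E\bar\sigma_l^2\le2I(\sigma_l;\mathcal D\mid c).\tag{6}
$$

### 6.3 Random codebooks: Theorems 5.1 and 5.2

Let $m=2^k$, with $k$ chosen below. The codebook $c$ consists of independent uniform vectors $c^{(1)},\dots,c^{(m)}\in\{\pm1\}^{d-1}$. Let $P_{c,\sigma}$ be the law of

$$X=\xi\cdot(\sigma_J,c^{(J)}),$$

where $J$ is uniform on $[m]$ and $\xi$ is an independent fair sign. This law is symmetric, and its $X'$-marginal does not involve $\sigma$.

**Conditioning.** Each off-diagonal entry of $\Sigma$ is an average of $m$ independent fair signs. Condition A2 holds if all these entries are at most $1/(2d)$ in absolute value. By Hoeffding's inequality, it fails with probability at most $d^2e^{-m/(8d^2)}$. We will have $m\ge2^{\zeta_{\min}d/2}$, so this probability is doubly exponentially small in $d$.

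**What the oracle knows.** Condition on a nonempty pattern $O$ for $W$. Let $L$ count the codewords that agree with $W$ or $-W$ on $O$. Over the random codebook, $L-1\sim\mathrm{Bin}(m-1,2^{1-|O|})$. The value $f(W)$ is the average of the corresponding $L$ signs $\pm\sigma_l$.

Using $\mathbb E[1/(1+\mathrm{Bin}(m-1,p))]\le1/(mp)$, we obtain

$$
\mathbb E[f(W)^2\mid O]=\mathbb E[1/L\mid O]\le\min\{1,2^{|O|-k}\},\qquad \Pr(L>1\mid O)\le2^{k+1-|O|}.\tag{7}
$$

For the empty pattern, $f=0$.

**What the learner knows.** Compare the law of $(Y,W)$ given $(c,\sigma)$ with the law in which $Y$ is replaced by an independent fair sign. The latter does not depend on $\sigma$. Bounding KL divergence by $\chi^2$ divergence gives

$$
\sum_lI(\sigma_l;\mathcal D\mid c)\le I(\sigma;\mathcal D\mid c)\le n\,\mathbb Ef(W)^2.
$$

Let $N'\in\{N-1,N\}$ be the number of observed entries of $W$. By (6) and (7),

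$$
\delta:=\frac1m\sum_l\mathbb E\bar\sigma_l^2\le\frac{2KT}{2^k}\,\mathbb E\min\{1,2^{N'-k}\}.\tag{8}
$$

**The gap.** Put $\ell=\lceil\log_2d\rceil$. Call a pattern *short* if $N'\le k-\ell$ and *long* if $N'\ge k+\ell$. Denote the probabilities of these events by $p_{\rm s}$ and $p_{\rm l}$. Set $Y^\circ=0$ on short patterns and $Y^\circ=Y$ on long ones.

When $L=1$, we have $f(W)=Y$ and $\bar f(W)=\xi\bar\sigma_J$. Hence (7) and Jensen's inequality show that, given any short or long pattern,

$$
\mathbb E|f(W)-Y^\circ|\le4d^{-1/2},\qquad \mathbb E|\bar f(W)|\le\sqrt\delta+2d^{-1/2}.
$$

If both patterns are long, or one is long and the other short, then $\mathbb E|Y_1^\circ-Y_2^\circ|=1$. Every other pair of patterns contributes a nonnegative amount to $\mathbb E|\Delta|-\mathbb E|\bar\Delta|$, again by Jensen's inequality. Therefore

$$
\mathbb E|\Delta|-\mathbb E|\bar\Delta|\ge(p_{\rm l}^2+2p_{\rm l}p_{\rm s})\big(1-2\sqrt\delta-12d^{-1/2}\big).\tag{9}
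$$

**Theorem 5.1.** Take $k=\lceil\max\{\log_2T,C/2\}\rceil+\ell$. Then $\delta\le2K/d$ and $(k\pm\ell-C)/\sqrt V\to\tau$. Hence $p_{\rm s}\to\Phi(\tau)$ and $p_{\rm l}\to1-\Phi(\tau)$. Lemma 6.1 and (9) give

$$\liminf R^*(T)/T\ge\tfrac\kappa2\big(1-\Phi(\tau)^2\big),$$

which implies both lower bounds.

If past contexts are revealed in full, let $\mathcal D$ consist of complete samples. Then $I(\sigma;\mathcal D\mid c)\le n\ln2$, so $\delta\le2K/d$ still holds. The upper bounds also persist, since the learner may ignore the extra information.

**Theorem 5.2.** Take $k=\lceil\rho d\rceil+\ell$. Since $\min\{1,2^{N'-k}\}\le2^{\lambda(N-\rho d)}$, equations (5) and (8) give $\delta\le4K/d$. Also $p_{\rm s}\to1$, because $\rho>\zeta$. The standard binomial estimate $\pi_j\ge2^{-dD(j/d)}/(d+1)$ gives

$$p_{\rm l}\ge\pi_{k+\ell+1}\ge d^{-O(1)}2^{-dD(\rho)}.$$

Lemma 6.1 and (9) yield $R^*(T)\ge d^{-O(1)}2^{\rho d}$. ∎

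### 6.4 Random parities: Theorem 5.3

Here there is no codebook. Let $S$ range over the subsets of $\{2,\dots,d\}$ of odd size, and define

$$
F_\sigma(x)=\sum_Sa_S\sigma_Sx^S,\qquad a_S=\frac1{8\sqrt{n\zeta^S}}.
$$

The assumption on $T$ gives $\sum_Sa_S^2\le1/(64d)$. Call $\sigma$ *good* if $\max_x|F_\sigma(x)|\le1/2$. By Hoeffding's inequality, $\sigma$ is bad with probability at most $2^de^{-8d}<10^{-6}$.

Let $X'$ be uniform. Let $Y$ have conditional mean $F_\sigma(X')$ if $\sigma$ is good, and zero otherwise. The law is symmetric because $F_\sigma$ is odd. The matrix $\Sigma-I$ is supported on its first row and column, and that row has norm at most $1/8$. Thus A2 always holds.

For good $\sigma$, we have $f(w)=\sum_Sa_S\sigma_Sw^S$ and $|f|\le1/2$.

**Each sign remains uncertain.** Suppose two good vectors differ only at $S$. The $\chi^2$ divergence between signs with means $u$ and $v$ is $(u-v)^2/(1-v^2)$. The KL divergence between the two laws of $\mathcal D$, in either direction, is therefore at most

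$$n\,\frac{4a_S^2\zeta^S}{3/4}=\frac1{12}.$$

Condition on all signs other than $\sigma_S$, which by independence can only increase the information about $\sigma_S$. If both completions are good, convexity of KL bounds that information by $1/24$. The other case has probability at most $2\cdot10^{-6}$ and information at most $\ln2$. By (6), $\mathbb E\bar\sigma_S^2\le0.09$.

**The posterior means are orthogonal.** Fix $u\in\{\pm1\}^{d-1}$. Replace each $\sigma_S$ by $u^S\sigma_S$, and each sampled $W$ by $u\odot W$. This preserves goodness and the joint law of $(\sigma,\mathcal D)$. Consequently

$$\mathbb E[\bar\sigma_S\bar\sigma_{S'}]=u^Su^{S'}\,\mathbb E[\bar\sigma_S\bar\sigma_{S'}]$$

for every $u$. The expectation therefore vanishes when $S\ne S'$.

**The gap.** Condition on $W_1,W_2$. Put $g_S=a_S(W_1^S-W_2^S)$ and $G=\sum_S\sigma_Sg_S$. Since $\mathbb EG^4\le3\|g\|_2^4$, Hölder's inequality gives $\mathbb E|G|\ge\|g\|_2/\sqrt3$. The two preceding steps give $\mathbb E\big|\mathbb E[G\mid\mathcal D]\big|\le0.3\|g\|_2$.

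Moreover, $\Delta=G\,\mathbf 1\{\sigma\text{ good}\}$, so $\mathbb E|\Delta-G|\le10^{-3}\|g\|_2$ by Cauchy–Schwarz. Averaging over $W_1,W_2$, we conclude that

$$\mathbb E|\Delta|-\mathbb E|\bar\Delta|\ge\big(3^{-1/2}-0.302\big)\mathbb E\|g\|_2\ge\tfrac14\mathbb E\|g\|_2.$$

Let $O$ be the pattern of $W_1$. Since $\mathbb EW_2^S=0$, Jensen's inequality gives

$$
\mathbb E\|g\|_2\ge\frac1{8\sqrt n}\,\mathbb E\Big(\sum_{S\subseteq O,\ |S|\text{ odd}}\frac1{\zeta^S}\Big)^{1/2}.
$$

Suppose $2\in O$. Each subset of $O\setminus\{2\}$ either is odd or becomes odd on adding 2. This map is injective and does not decrease $1/\zeta^S$. The inner sum is then at least $\prod_{j\in O\setminus\{2\}}(1+1/\zeta_j)$, so

$$
\mathbb E\|g\|_2\ge\frac{\zeta_2}{8\sqrt n}\prod_{j\ge3}\Big(1-\zeta_j+\sqrt{\zeta_j+\zeta_j^2}\Big)\ge\frac{\zeta_{\min}\Lambda}{16\sqrt n}.
$$

Lemma 6.1 gives $R^*(T)\ge\dfrac{\kappa\,\zeta_{\min}}{128\sqrt K}\,\Lambda\sqrt T$. ∎

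## 7. Conclusion

With binary covariates missing independently, sparsity, symmetry and a well-conditioned covariance do not give regret polynomial in the dimension times $\sqrt T$, even against the Bayes oracle. The worst-case cost is that of learning to impute. It stays linear until the horizon reaches about $2^C$, and it eventually has order $\Lambda\sqrt T$. A guarantee logarithmic in $d$ requires further structure in the context law or a weaker benchmark.

Two questions remain open. The first is the exact exponent between the ranges of Theorems 5.2 and 5.3. For $\zeta_j=1/2$, this covers horizons from about $2^{0.567d}$ to $d\,3^d$. The second is the dependence on a growing number of arms, since our lower-bound constant decays exponentially in $K$.

## References

[1] B. Jang, J. Nepper, M. Chevrette, J. Handelsman, A. O. Hero III. High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165.

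[2] M. Oh, G. Iyengar, A. Zeevi. Sparsity-agnostic lasso bandit. ICML, 2021.

[3] P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

[4] J. Kim, S.-Y. Yun, M. Jeong, J. H. Nam, J. Shin, R. Combes. Contextual linear bandits under noisy features: towards Bayesian oracles. AISTATS, 2023.

[5] H. Park, M. K. S. Faradonbeh. Thompson sampling in partially observable contextual bandits. arXiv:2402.10289.

[6] G. Dasarathy, V. Gattani, L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971.

[7] H. Yan, H. Zhang, Y. Guo. Learning with incomplete context: linear contextual bandits with pretrained imputation. arXiv:2510.09908.

[8] B. M. Risebrow, T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

[9] A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

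[10] A. Basteri, C. Ciliberto, A. Rudi. Distributionally faithful imputation via positive semi-definite kernel density estimation. arXiv:2607.07767.

[11] Y. Kou, Y. Wang, R. Meka. Learning with erasures. arXiv:2612.39885.

[12] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[13] M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 2002.

[14] L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.

[15] R. Martin, J. K. Ghosh. Stochastic approximation and Newton's estimate of a mixing distribution. *Statist. Sci.*, 2008.

[16] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[17] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

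[19] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
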